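# DEPENDENCE PATTERNS FOR EXACT MONOTONIZATION IN GLOBAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monotonization relaxes increasing equality constraints to inequalities and penalizes them in the objective function. We ask when it is guaranteed to preserve the global minimizers merely by which variables occur in which constraints. We treat continuously differentiable problems on a product of intervals, with bounded objective gradient, in which each partial derivative of a constraint is identically zero or lies between two positive constants. For these problems a finite condition on the dependence pattern is necessary and sufficient. If it holds, the minimizers are preserved above an explicit threshold, which is given by a Fibonacci polynomial and is best possible over the class of such patterns. If it fails, there is a smooth problem with that pattern for which no continuously differentiable transformation works. The proof yields a global error bound of Hoffman type for these nonconvex systems.

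**Keywords** Global optimization, Monotonization, Error bound, Sign pattern

**2020 MR Subject Classification** 90C26, 90C30, 15B35

## §1. Introduction

Let $X=X_1\times\cdots\times X_n$, where the $X_k$ are closed intervals with nonempty interior, possibly unbounded. The problem studied here is

$$\min f(x)\quad\text{s.t.}\quad g_i(x)=0,\ i=1,\dots,m,\quad x\in X, \tag{1.1}$$

where each $g_i$ is increasing. Monotonization replaces it by

$$\min \phi(x)=\Phi(g(x),f(x))\quad\text{s.t.}\quad g_i(x)\ge0,\ i=1,\dots,m,\quad x\in X. \tag{1.2}$$

The simplest choice is $\phi=f+q\sum_i g_i$. For large $q$, (1.2) is a monotone programming problem, to which convexification methods apply. We call the transformation *exact* if (1.1) and (1.2) have the same global minimizers.

The method was introduced for one linear constraint by Li, Sun, Biswal and Gao [10]. Wu, Bai and Zhang [14] extended it to several nonlinear constraints. They proved exactness for large $q$ when the global minimizers are finite in number and satisfy the second order sufficiency condition. For a single constraint they needed neither hypothesis [14, Theorem 3.5]. They left open how large $q$ must be.

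With two constraints something can go wrong. On $[-\frac14,\frac14]^2$ take

$$f=-x_1,\qquad g_1=x_1+x_2,\qquad g_2=x_1+x_2-x_1^2 .$$

Only the origin is feasible. For every $q$, however, the point $(t,t^2-t)$ is feasible in (1.2) and has value $-t+qt^2<0$ when $t>0$ is small. This suggests a question. *Which patterns of dependence of the constraints on the variables guarantee exactness, as a single constraint does?*

We answer it for solvable problems with $|\partial f/\partial x_k|\le\Lambda$ and $\delta p_{ik}\le\partial g_i/\partial x_k\le Lp_{ik}$ on $X$. Here $\delta>0$, and the *pattern* $P=(p_{ik})$ is a 0–1 matrix without zero rows or columns. Let $\rho$ be its term rank, put $\kappa=L/\delta$, and define

$$H_0=H_1=1,\qquad H_{j+1}=\kappa H_j+H_{j-1}. \tag{1.3}$$

We introduce a finite condition on $P$, called $X$-regularity, and prove the following alternative.

* If $P$ is $X$-regular, then $f+q\sum_i g_i$ is exact for every such problem and every $q>\Lambda H_\rho/\delta$. No smaller threshold serves all regular patterns of term rank $\rho$.
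* If $P$ is not $X$-regular, then there is a smooth problem with pattern $P$ for which no transformation of class $C^1$ is exact.

The first statement rests on the global bound

$$\operatorname{dist}(x,S)\le \delta^{-1}H_\rho\|g(x)\|\qquad(x\in X), \tag{1.4}$$

where $S$ is the feasible set of (1.1) and the norm is the $\ell_1$ norm.

Passing from an error bound to an exact penalty is standard (see [3]). Hoffman's theorem [6] gives a global bound for linear systems. For nonlinear systems, local bounds follow from Robinson's condition [13] or from constant rank conditions. The closest such condition is that of Andreani, Haeser, Schuverdt and Silva [1]. Regularity of $P$ implies it, so local exactness for a fixed, sufficiently smooth problem could be drawn from [1]. That route gives no explicit constant, no global bound and no converse.

Our combinatorial tools come from qualitative matrix theory [2]. Patterns that determine the rank were characterized in [5], and signed null spaces were studied in [8]. Sign patterns have been used to solve linear programs [7] and to prove injectivity of nonlinear maps [11]. Fibonacci bounds are known for inverses of triangular 0–1 matrices [4]. To our knowledge, neither the classification above nor (1.4) has appeared before.

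Section 2 develops regular patterns, and Section 3 proves (1.4). Section 4 proves the alternative and applies it to the setting of [14], including inequality constraints.

## §2. Regular Patterns

In this section $P$ is any $m\times n$ matrix with entries 0 and 1. We write $N(i)=\{k\mid p_{ik}=1\}$. The submatrix of $A$ with columns $J$ is $A_J$, and that with rows $I$ and columns $J$ is $A_{I,J}$. The term rank $\rho(P)$ is the largest number of ones of $P$ in distinct rows and columns.

**Definition 2.1.** $Q(P)$ is the set of real matrices that are positive where $P$ is 1 and zero elsewhere. $P$ has *constant rank* if all matrices in $Q(P)$ have the same rank.

The largest rank in $Q(P)$ is $\rho(P)$. We say that a matrix attaining it has *maximal rank*.

A *signing* is a vector $s\in\{-1,0,1\}^m$. For $\epsilon=\pm1$, put $\tau(s)_k=\epsilon$ if the numbers $s_ip_{ik}$, $i=1,\dots,m$, include $\epsilon$ but not $-\epsilon$. Put $\tau(s)_k=0$ in the remaining cases. Choosing the columns independently, we see that

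$$\operatorname{sgn}(s^TA)=\tau(s)\quad\text{for some }A\in Q(P). \tag{2.1}$$

**Definition 2.2.** A vector $\tau\in\{-1,0,1\}^n$ is *admissible* if $X_k$ is bounded above whenever $\tau_k=1$, and bounded below whenever $\tau_k=-1$. Let $Z(\tau)=\{k\mid\tau_k=0\}$. The pattern $P$ is *$X$-regular* if $P_{Z(\tau(s))}$ has constant rank for every signing $s$ with $\tau(s)$ admissible.

Zero rows do not affect regularity. All matrices in $Q(P)$ have independent rows exactly when $\tau(s)\ne0$ for every $s\neq0$; such a pattern is called an L-matrix [2]. The next lemma therefore makes regularity a finite combinatorial condition. It is essentially contained in [5].

**Lemma 2.1.** *$P_Z$ has constant rank if and only if there are a set $R$ of rows and a set $C\subset Z$ such that $P_{R,Z\setminus C}=0$ and, for every $A\in Q(P)$, the matrix $A_{R,C}$ has independent columns and $A_{R^c,Z\setminus C}$ has independent rows. In that case $y^TA_Z=0$ implies $\operatorname{supp}y\subset R$.*

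We call $(R,C)$ a *splitting* of $P_Z$.

**Proof.** A splitting forces $\operatorname{rank}A_Z=|R^c|+|C|$. Conversely, König's theorem gives $R$ and $C$ with $P_{R,Z\setminus C}=0$ and $|R^c|+|C|=\rho(P_Z)$. The rank of $A_Z$ is at most $|R^c|+\operatorname{rank}A_{R,C}$, and also at most $|C|+\operatorname{rank}A_{R^c,Z\setminus C}$. If it equals $\rho(P_Z)$, both independence statements follow. The last assertion follows by restricting $y^TA_Z=0$ to the columns $Z\setminus C$. ∎

For $A\in Q(P)$, let $\Sigma(A)$ be the set of admissible vectors of the form $\operatorname{sgn}(y^TA)$, $y\in\mathbb R^m$. We shall use two standard facts. A matrix of maximal rank keeps its rank under small perturbations within its pattern. On matrices of a fixed rank, the orthogonal projections onto the left and right null spaces are continuous.

**Lemma 2.2.** *The following are equivalent:*

(i) *$P$ is $X$-regular;*

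(ii) *$A_{Z(\tau)}$ has maximal rank for all $A\in Q(P)$ and $\tau\in\Sigma(A)$.*

*If they hold, then $\Sigma(A)$ is the same for all $A\in Q(P)$.*

**Proof.** Assume (i). Let $\tau=\operatorname{sgn}(y^TA)$ be admissible, and put $Z=Z(\tau)$ and $s=\operatorname{sgn}y$. The nonzero entries of $\tau(s)$ agree with those of $\tau$. Hence $\tau(s)$ is admissible, and $J=Z(\tau(s))$ contains $Z$.

Let $(R,C)$ be a splitting of $P_J$. By (2.1) and Lemma 2.1, $\operatorname{supp}y=\operatorname{supp}s\subset R$, so $J\setminus C\subset Z$. Thus $(R,C\cap Z)$ is a splitting of $P_Z$, and (ii) follows.

Now assume (ii). Fix an admissible $\tau$, and put $Z=Z(\tau)$ and $Q_\tau=\{A\in Q(P)\mid\tau\in\Sigma(A)\}$. We show that $Q_\tau$ is open and closed in the connected set $Q(P)$.

Let $\operatorname{sgn}(y^TA)=\tau$. For $A'\in Q(P)$ near $A$, the projection $y'$ of $y$ onto the left null space of $A'_Z$ is near $y$, by (ii). So $\operatorname{sgn}(y'^TA')=\tau$, and $Q_\tau$ is open.

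Next let $A^\nu\to A\in Q(P)$ with $\operatorname{sgn}((y^\nu)^TA^\nu)=\tau$. In the cone

$$\{y\mid y^TA_Z=0,\ \tau_k(y^TA)_k\ge0\text{ for all }k\}$$

choose $y$ so that $y^TA$ has the largest support. Then $\operatorname{sgn}(y^TA)$ is admissible, and its zero set $Z'$ contains $Z$. Suppose $Z'\ne Z$.

For $l\in Z'\setminus Z$, the $l$-th entry of $y^TA$ vanishes on the whole cone. Apply Farkas' lemma for each such $l$ and add the resulting vectors. This gives $v$ with

$$Av=0,\qquad \tau_kv_k\ge0\ \text{ for all }k,\qquad \tau_kv_k>0\ \text{ for }k\in Z'\setminus Z .$$

Since $y^TAv=0$, we have $\operatorname{supp}v\subset Z'$. By (ii), $A_{Z'}$ has maximal rank. Hence there are $v^\nu\to v$, supported in $Z'$, with $A^\nu v^\nu=0$. But $(y^\nu)^TA^\nu v^\nu>0$ for large $\nu$, a contradiction. So $Z'=Z$, and $Q_\tau$ is closed.

Therefore $\Sigma(A)$ does not depend on $A$. By (2.1), an admissible $\tau(s)$ belongs to $\Sigma(A)$ for one $A$, hence for all. Now (ii) gives (i). ∎

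**Definition 2.3.** A *chain* is a sequence $(i_1,\omega_1),\dots,(i_p,\omega_p)$, $p\ge0$, of rows $i_j$ and signs $\omega_j=\pm1$ such that all the sets

$$V_j=N(i_j)\setminus\bigcup_{l<j}N(i_l)$$

are nonempty. We associate with it the set $V=\bigcup_jV_j$, its complement $W$, and the set of rows $I=\{i\mid N(i)\cap W\ne\emptyset\}$.

Deleting columns can destroy regularity. The following lemma finds chains whose deletion preserves it. We write $X_W=\prod_{k\in W}X_k$.

**Lemma 2.3.** *Suppose that*

(i) *$P$ is $X$-regular and has no zero row;*

(ii) *$s\neq0$ is a signing for which $\tau=\tau(s)$ is admissible;*

(iii) *$\sigma\in\{-1,1\}^n$ agrees with $\tau$ wherever $\tau\neq0$.*

*Then there is a chain with $p\ge1$ such that $\sigma_k=\omega_j$ for $k\in V_j$, and $P_W$ is $X_W$-regular.*

**Proof.** Let $Z=Z(\tau)$, let $K$ be its complement, and let $(R,C)$ be a splitting of $P_Z$. The rows in $R$ have all their ones in $C\cup K$. Since $\emptyset\neq\operatorname{supp}s\subset R$, the set $C\cup K$ is nonempty. By Lemmas 2.1 and 2.2, every $A\in Q(P)$ has a vector $y$ with

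$$\operatorname{sgn}(y^TA)=\tau,\qquad \operatorname{supp}y\subset R. \tag{2.2}$$

Take a longest chain of rows from $R$ with $\sigma=\omega_j$ on each $V_j$. Put $V'=(C\cup K)\setminus V$. For each $i\in R$, either $N(i)\cap V'$ is empty or $\sigma$ takes both signs on it. So some $A\in Q(P)$ satisfies $A_{R,V'}\sigma_{V'}=0$. With $y$ as in (2.2),

$$0=\sum_{k\in V'}(y^TA)_k\sigma_k=\sum_{k\in V'\cap K}|(y^TA)_k| .$$

Hence $V'\subset C$. The columns of $A_{R,C}$ are independent, so $V'=\emptyset$. Thus $V=C\cup K$, $W=Z\setminus C$ and $p\ge1$.

It remains to verify Lemma 2.2(ii) for $P_W$. Let $B\in Q(P_W)$, and let $\operatorname{sgn}(\eta^TB)$ be admissible with zero set $Z'\subset W$. Extend $B$ to $A\in Q(P)$, and take $y$ as in (2.2).

The rows $R$ of $B$ vanish, and $A_{R,C}$ has independent columns. We may therefore change $\eta_R$ so that $\eta^TA_C=0$. For small $\varepsilon>0$, the vector $\operatorname{sgn}((y+\varepsilon\eta)^TA)$ is admissible with zero set $C\cup Z'$. Hence $A_{C\cup Z'}$ has maximal rank. Since

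$$\operatorname{rank}A'_{C\cup Z'}=|C|+\operatorname{rank}A'_{Z'}\qquad\text{for all }A'\in Q(P),$$

the matrix $B_{Z'}$ has maximal rank as well. ∎

We next identify regularity in the main cases. The *incidence graph* of $P$ is the bipartite graph joining row $i$ to the columns in $N(i)$.

**Proposition 2.1.** (i) *$P$ is $\mathbb R^n$-regular if and only if it has constant rank. Deciding this is coNP-hard.*

(ii) *For bounded $X$, $P$ is $X$-regular if and only if every $P_J$ has constant rank. If $\rho(P)=m$, this can be decided in polynomial time.*

(iii) *If the incidence graph has no cycle of length divisible by four, then $P$ is $X$-regular for every $X$. For bounded $X$, the absence of such cycles is equivalent to the regularity of all row submatrices of $P$.*

**Proof.** (i) Only $\tau=0$ is admissible, which gives the first statement. A pattern is an L-matrix exactly when it has term rank $m$ and constant rank. Recognizing L-matrices with entries $0,\pm1$ is coNP-complete [9]. To pass to 0–1 matrices, move the negative entries of each row $i$, with their signs changed, to a new row $i'$. Then add a column with ones in rows $i$ and $i'$ only. If $\tau(s)=0$, these columns force $s_{i'}=-s_i$. So the L-matrix property is unchanged.

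(ii) Sufficiency is clear. Conversely, given $A$ and $J$, choose $y$ orthogonal to exactly those columns of $A$ that lie in the span of $A_J$. Let $Z\supset J$ be the set of these columns. Every sign vector is admissible, so Lemma 2.2 gives

$$\operatorname{rank}A_J=\operatorname{rank}A_Z=\rho(P_Z)\ge\rho(P_J).$$

Now let $\rho(P)=m$. Any set of columns that can be matched to distinct rows extends to $m$ such columns. So the condition says that every $m\times m$ submatrix of term rank $m$ has constant rank. This is total sign-nonsingularity, which can be recognized in polynomial time [7] (see also [12]).

(iii) Two nonzero terms of a minor differ by disjoint cycles of the incidence graph. A cycle of length $2l$ changes the sign by $(-1)^{l-1}$. If $l$ is always odd, no cancellation occurs, and every submatrix has constant rank. If some $l$ is even, the corresponding $l\times l$ minor has terms of both signs. It then takes both signs on $Q(P)$, and hence also the value zero. By (ii), its rows form a pattern that is not regular for bounded $X$. ∎

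The bounds on the variables matter. The first of the patterns

$$\begin{pmatrix}1&1&1\\1&1&0\end{pmatrix},\qquad\begin{pmatrix}1&1&1&0\\1&1&0&1\end{pmatrix}$$

is regular for $\mathbb R^3$ but not for $\mathbb R^3_+$. The second is regular for $\mathbb R^4_+$ but not for $[0,1]^4$.

## §3. Global Error Bound

All norms and distances are taken in $\ell_1$. Let $S=\{x\in X\mid g(x)=0\}$.

**Assumption 3.1.** The pattern $P$ has no zero row or column, $g$ is continuously differentiable near $X$, and $S\neq\emptyset$. There are constants $0<\delta\le L$ such that

$$\delta p_{ik}\le\frac{\partial g_i(x)}{\partial x_k}\le Lp_{ik}\qquad\text{for all }x\in X\text{ and all }i,k .$$

For bounded $X$, the inequalities say only that each partial derivative is identically zero or everywhere positive. Put $\kappa=L/\delta$ and $\rho=\rho(P)$, and let $H_j$ be given by (1.3).

A *move* replaces a pair $(\alpha,\beta)$ by $(\alpha+\kappa\beta,\beta)$ or by $(\alpha,\beta+\kappa\alpha)$. Since $\kappa\ge1$, induction shows that after $j$ moves starting from $(1,1)$,

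$$\max\{\alpha,\beta\}\le H_{j+1},\qquad\min\{\alpha,\beta\}\le H_j. \tag{3.1}$$

Given a chain and $b\in\mathbb R^m$, we say that $e\in\mathbb R^V$ is *controlled by $b$* if, for $j=1,\dots,p$,

$$\omega_je_k\ge0\ \ (k\in V_j),\qquad\|e_{V_j}\|\le|b_{i_j}|+\kappa\sum_{l<j,\ \omega_l\ne\omega_j}\|e_{V_l}\|. \tag{3.2}$$

**Lemma 3.1.** *Fix a chain. Suppose that*

(i) *$P\le A\le\kappa P$ entrywise, and $e$ is controlled by $b$;*

(ii) *$D=\prod_{k\in W}D_k$, where each $D_k$ is $\mathbb R$, $\mathbb R_+$ or $\mathbb R_-$;*

(iii) *every nonzero signing $s$ supported in $I$ has a column $k\in W$ with $0\ne\tau(s)_k\in D_k$.*

*Then $A_{I,W}D=\mathbb R^I$, and there is $v\in\mathbb R^n$ with*

$$v_V=-e,\qquad v_W\in D,\qquad(Av)_I=-b_I,\qquad\|v\|\le H_\rho\|b\| .$$

**Proof.** The dual of the linear program $\min\{\|u\|\mid A_{I,W}u=c,\ u\in D\}$ is to maximize $y^Tc$ over $y\in\mathbb R^I$ subject to

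$$\epsilon\,(y^TA_{I,W})_k\le1\qquad(k\in W,\ \epsilon\in\{-1,1\}\cap D_k). \tag{3.3}$$

Let $y$ satisfy (3.3). We remove its nonzero entries in groups. Let $y^+$ and $y^-$ be the sums of the absolute values of the positive and of the negative entries removed so far. Put $(\alpha,\beta)=(1+\kappa y^+,1+\kappa y^-)$.

Apply (iii) to the signs of the remaining entries. It gives a column $k\in W$ and a sign $\epsilon\in D_k$ such that the remaining rows meeting column $k$ form a nonempty set $Y$, on which $y$ has sign $\epsilon$. By (3.3), the sum $\sum_{i\in Y}|y_i|$ is at most $\beta$ if $\epsilon=1$, and at most $\alpha$ if $\epsilon=-1$. Remove $Y$. The new pair $(\alpha,\beta)$ is bounded by the result of one move on the old pair.

Suppose that the process ends after $d$ steps. By (3.1), $|y_i|\le H_d$ for all $i$. The final pair $(\alpha,\beta)$ is bounded by the result of $d$ moves from $(1,1)$.

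The $d$ columns used are distinct. Pair each with a row of its group, and pair each $i_j\notin I$ with a column of $V_j$. This gives $d+p$ ones of $P$ in distinct rows and columns, so $d+p\le\rho$.

In particular, the set (3.3) is bounded. It also contains 0. By duality the primal program is solvable for every $c$, so $A_{I,W}D=\mathbb R^I$.

Take $c=-b_I+A_{I,V}e$. Let $v_W$ and $y$ be primal and dual solutions, and put $v_V=-e$. Define

$$E_j^\pm=\sum_{l\le j,\ \omega_l=\pm1}\|e_{V_l}\| .$$

Since $0\le a_{ik}\le\kappa$, we have $y^TA_{I,V}e\le\kappa(y^+E_p^++y^-E_p^-)$. Therefore

$$\|v\|=\|e\|+y^Tc\le H_d\|b_I\|+\alpha E_p^++\beta E_p^- .$$

If $\omega_p=1$, then (3.2) gives

$$\alpha E_p^++\beta E_p^-\le\alpha|b_{i_p}|+\alpha E_{p-1}^++(\beta+\kappa\alpha)E_{p-1}^- .$$

The case $\omega_p=-1$ is symmetric. In both cases the pair of coefficients undergoes one more move. Repeat this for $j=p-1,\dots,1$. By (3.1), the resulting coefficient of $|b_{i_j}|$ is at most $H_{d+p-j+1}\le H_\rho$. The rows $i_j$ are distinct and lie outside $I$, so $\|v\|\le H_\rho\|b\|$. ∎

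**Theorem 3.1.** *Suppose that Assumption 3.1 holds and $P$ is $X$-regular. Then*

$$\operatorname{dist}(x,S)\le\delta^{-1}H_\rho\|g(x)\|\qquad\text{for all }x\in X .$$

**Proof.** Dividing $g$ by $\delta$, we may assume $\delta=1$. Fix $x\in X$ and $z\in S$. Put $b=g(x)$, and take any $M>H_\rho\|b\|$.

The idea is to shrink the residual along the segment from $b$ to 0. When this is obstructed, some variables are sent straight toward $z$, and the constraints involving only those variables are dropped.

A *state* consists of a number $t\in[0,1]$, a point $w\in X$ and a chain, such that

(a) $P_W$ is $X_W$-regular;

(b) $(w-z)_V$ is controlled by $tb$;

(c) $g_i(w)=tb_i$ for $i\in I$;

(d) $\|w-x\|\le(1-t)M$.

The empty chain with $t=1$ and $w=x$ is a state. There are finitely many chains, and for each of them the conditions define a compact set of pairs $(t,w)$. Choose a state with $t$ least and, subject to this, with $|V|$ greatest.

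If $t=0$, then (b) gives $w_V=z_V$ by induction along the chain. Hence $g_i(w)=g_i(z)=0$ for $i\notin I$. By (c) and (d), $w\in S$ and $\|w-x\|\le M$. Since $M>H_\rho\|b\|$ was arbitrary, it suffices to exclude $t>0$.

Suppose $t>0$. For $k\in W$, let $D_k$ be $\mathbb R_-$ if $w_k$ is the upper endpoint of $X_k$, $\mathbb R_+$ if it is the lower endpoint, and $\mathbb R$ otherwise.

*Case 1: condition* (iii) *of Lemma 3.1 fails.* Then the pattern $P_{I,W}$ has a nonzero signing $s$ such that $\tau(s)_k=1$ only where $w_k$ is an upper endpoint, and $\tau(s)_k=-1$ only where it is a lower endpoint. Thus $\tau(s)$ is admissible, and $\tau(s)_k(w-z)_k\ge0$ for $k\in W$. Choose $\sigma\in\{-1,1\}^W$ that agrees with the nonzero entries of $\tau(s)$ and satisfies $\sigma_k(w-z)_k\ge0$ for all $k\in W$.

Apply Lemma 2.3 to $P_{I,W}$, and append the resulting chain to the old one. Conditions (a), (c) and (d) hold for the longer chain, and so does the sign condition in (b). Each appended row $i_j$ belongs to the old set $I$. By the mean value theorem,

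$$tb_{i_j}=g_{i_j}(w)-g_{i_j}(z)=\sum_{k\in N(i_j)}a_k(w-z)_k,\qquad1\le a_k\le\kappa .$$

Here $V_j\subset N(i_j)\subset V_1\cup\dots\cup V_j$. Multiplying by $\omega_j$ gives

$$t|b_{i_j}|\ge\|(w-z)_{V_j}\|-\kappa\sum_{l<j,\ \omega_l\ne\omega_j}\|(w-z)_{V_l}\| .$$

So (b) holds too. This contradicts the maximality of $|V|$.

*Case 2: condition* (iii) *of Lemma 3.1 holds.* Apply that lemma to the Jacobian $A=g'(w)$ and $e=(w-z)_V/t$. We obtain $v$ with $\|v\|<M$.

The null space of $A_{I,W}$ meets the interior of $D$. Indeed, take $u\in\operatorname{int}D$ and $u'\in D$ with $A_{I,W}u'=-A_{I,W}u$, and consider $u+u'$. Adding a small multiple of this vector to $v_W$, we may assume $v_W\in\operatorname{int}D$, still with $\|v\|<M$.

The matrix $A_{I,W}$ has full row rank, and $(Av)_I=-b_I$. The implicit function theorem therefore gives a curve $w(h)=w+hv+o(h)$ with

$$w(h)_V=z_V+(t-h)e,\qquad g_i(w(h))=(t-h)b_i\quad(i\in I).$$

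For small $h>0$ we have $w(h)\in X$, because $v_W\in\operatorname{int}D$ and $w(h)_V$ lies between $w_V$ and $z_V$. Also $\|w(h)-w\|\le hM$. Hence $t-h$, $w(h)$ and the same chain form a state. This contradicts the minimality of $t$. ∎

Theorem 3.1 cannot be obtained by descent on the residual. On $\mathbb R^2$ let

$$g(x)=\big(x_1,\ 4x_1+x_2,\ 4x_1+x_2+3-3\cos x_1\big).$$

Its pattern has constant rank, so the theorem applies. Yet $\|g\|$ has an infeasible local minimizer at $x_1=2\pi-\arcsin\frac13$, $x_2=-4x_1$.

## §4. Equivalence

**Assumption 4.1.** The function $f$ is continuously differentiable near $X$, $|\partial f/\partial x_k|\le\Lambda$ on $X$ for all $k$, and (1.1) has a global minimizer.

**Definition 4.1.** A *transformation* is a $C^1$ function $\Phi(u,t)$ on $\mathbb R^m_+\times Y$ with $\partial\Phi/\partial t>0$, where $Y$ is a nondegenerate interval containing the range of $f$. It has *strength* $q$ if $\partial\Phi/\partial u_i\ge q\,\partial\Phi/\partial t$ everywhere, for all $i$.

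The function $t+q\sum_iu_i$ has strength $q$. The transformations of [14, Theorem 2.1] are also of this type, and their strength tends to infinity with their parameter. Let $U=\{x\in X\mid g(x)\ge0\}$.

**Theorem 4.1.** *Suppose that*

(i) *Assumptions 3.1 and 4.1 hold;*

(ii) *$P$ is $X$-regular;*

(iii) *$\Phi$ has strength $q>q^*=\Lambda H_\rho/\delta$.*

*Then $\phi$ is strictly increasing on $U$, and (1.1) and (1.2) have the same global minimizers.*

**Proof.** Every column of $P$ is nonzero. So on $U$ we have

$$\frac{\partial\phi}{\partial x_k}\ge(q\delta-\Lambda)\frac{\partial\Phi}{\partial t}>0 .$$

If $x\le x'$ lie in $U$, then so does the segment between them. Hence $\phi$ is strictly increasing on $U$.

Let $f^*$ be the optimal value of (1.1). By Theorem 3.1,

$$f^*-f(x)\le\Lambda\operatorname{dist}(x,S)\le q^*\|g(x)\|\qquad(x\in U). \tag{4.1}$$

Let $x\in U\setminus S$. Along the segment from $(0,f^*)$ to $(g(x),f(x))$, the derivative of $\Phi$ is at least

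$$\big(q\|g(x)\|+f(x)-f^*\big)\frac{\partial\Phi}{\partial t}>0 .$$

Thus $\phi(x)>\Phi(0,f^*)$. On $S$ we have $\phi=\Phi(0,f)$, which is a strictly increasing function of $f$. The assertion follows. ∎

A single row is regular for every $X$, and then $q^*=\Lambda/\delta$. This is the case treated in [14, Theorem 3.5]. The next theorem shows that regularity cannot be weakened.

**Theorem 4.2.** *Suppose that $P$ has no zero row or column and is not $X$-regular. Then there are $C^\infty$ functions $f,g$ satisfying Assumptions 3.1 and 4.1 such that*

(i) *$f$ is positive and coercive, and (1.1) has a unique global minimizer;*

(ii) *$g$ is affine except for one term, in one variable, in one constraint;*

(iii) *for every transformation $\Phi$, no feasible point of (1.1) minimizes (1.2).*

**Proof.** By Lemma 2.2, there are an admissible $\tau$ with zero set $Z$ and an integer $r<\rho(P_Z)$ such that

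$$\mathcal A=\{A\in Q(P)\mid\tau\in\Sigma(A),\ \operatorname{rank}A_Z=r\}\neq\emptyset .$$

We claim that there are $A\in\mathcal A$, indices $i$ and $k\in Z$ with $p_{ik}=1$, and vectors $u,v$ with

$$u^TA_Z=0,\qquad Av=0,\qquad\operatorname{supp}v\subset Z,\qquad u_iv_k\ne0. \tag{4.2}$$

Suppose not. Take any $A\in\mathcal A$ and any such $i,k$. Then the $i$-th unit vector lies in the column space of $A_Z$, or the $k$-th unit vector lies in its row space. A small change of $a_{ik}$ therefore preserves the rank of $A_Z$. By continuity of the left null space, it also preserves the property $\tau\in\Sigma(A)$.

Consequently, if a polynomial in the nonzero entries of $A_Z$ vanishes on $\mathcal A$, then so do all its partial derivatives. By iteration, it is the zero polynomial. But all minors of order $r+1$ vanish on $\mathcal A$, and one of them is a nonzero polynomial because $r<\rho(P_Z)$. This proves the claim.

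Take the data in (4.2), with $v_k=1$, and take $y$ with $\operatorname{sgn}(y^TA)=\tau$. Adding a small multiple of $u$ to $y$, we may assume $y_i\ne0$. Translate $X$ so that 0 is the upper endpoint of $X_l$ when $\tau_l=1$, the lower endpoint when $\tau_l=-1$, and an interior point when $\tau_l=0$. Then $y^TAx\le0$ on $X$.

Let $\mathbf e_l$ denote the unit vectors. Choose $\varepsilon$ with $\varepsilon y_i<0$ and $|\varepsilon|<a_{ik}$, and put

$$g(x)=Ax+\varepsilon\frac{x_k^2}{1+x_k^2}\,\mathbf e_i,\qquad f(x)=2\Big(1+\sum_lx_l^2\Big)^{1/2}-x_k .$$

The derivative of $t^2/(1+t^2)$ has absolute value less than 1, so Assumption 3.1 holds. For $x\in S$, the equation $y^Tg(x)=0$ forces $x_k=0$. Hence 0 is the unique global minimizer, and Assumption 4.1, (i) and (ii) hold.

For small $t>0$ the point $x(t)=tv+t^2\mathbf e_k$ lies in $X$, and

$$g(x(t))=t^2A\mathbf e_k+\big(\varepsilon t^2+O(t^3)\big)\mathbf e_i\ge0,\qquad f(x(t))=f(0)-t+O(t^2).$$

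So $x(t)\in U$, and

$$\phi(x(t))=\phi(0)-t\,\frac{\partial\Phi}{\partial t}(0,f(0))+o(t)<\phi(0)=\min_S\phi .$$

This proves (iii). ∎

The threshold in Theorem 4.1 is best possible in terms of $\rho,\delta,L$ and $\Lambda$.

**Theorem 4.3.** *Let $m\ge1$, $0<\delta\le L$ and $\Lambda>0$, and let $X\subset\mathbb R^m$ contain 0 in its interior. There is a linear problem satisfying conditions* (i) *and* (ii) *of Theorem 4.1, with $\rho=m$, for which $f+q\sum_ig_i$ is exact only if $q>q^*$. For this problem the constant in Theorem 3.1 is attained.*

**Proof.** Put

$$g_j(x)=\delta x_j+L\sum_{l<j,\ j-l\text{ odd}}x_l,\qquad f(x)=\Lambda\sum_{j=1}^m(-1)^jx_j .$$

The pattern is triangular with nonzero diagonal. All its column submatrices have constant rank, so it is regular. Also $S=\{0\}$.

Let $g(\bar x)=(\delta,0,\dots,0)$. By induction, $\bar x_j$ has sign $(-1)^{j-1}$. The sums $M_j=\sum_{l\le j,\ j-l\text{ even}}|\bar x_l|$ satisfy

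$$M_0=0,\qquad M_1=1,\qquad M_{j+1}=\kappa M_j+M_{j-1}.$$

Hence $\|\bar x\|=M_m+M_{m-1}=H_m$. For small $t>0$ we have $t\bar x\in U$, and equality holds at this point in Theorem 3.1. Finally, $\phi(t\bar x)=t(q\delta-\Lambda H_m)\le\phi(0)$ whenever $q\le q^*$. ∎

We now return to the setting of [14], which is the problem

$$\min f(x)\quad\text{s.t.}\quad g_i(x)=0\ \ (i\le m),\quad g_i(x)\le0\ \ (m<i\le m_0),\quad x\in\mathbb R^n. \tag{4.3}$$

We continue to write $g=(g_1,\dots,g_m)$ and $\phi=\Phi(g,f)$. An increasing inequality can be written as $g_i+\xi_i=0$ with $\xi_i\ge0$. A decreasing one can be written as $-g_i+\xi_i=0$ with $\xi_i\le0$. Let $\widehat P$ be the pattern of the resulting system of equations. Let $\widehat X$ be the product of $\mathbb R^n$ and the half-lines of the $\xi_i$.

**Theorem 4.4.** *Suppose that*

(i) *all functions in (4.3) are continuously differentiable, and the set $G$ of global minimizers is nonempty and lies in the interior of a compact box $B$;*

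(ii) *on $B$, each $g_i$ is nonconstant and monotone (increasing for $i\le m$), each $\partial g_i/\partial x_k$ is identically zero or nowhere zero, and each variable occurs in an equality constraint;*

(iii) *$\widehat P$ is $\widehat X$-regular.*

*Then, for every transformation of sufficiently large strength, $\phi$ is strictly increasing on*

$$U_B=\{x\in B\mid g_i(x)\ge0\ (i\le m),\ g_i(x)\le0\ (i>m)\},$$

*and its set of minimizers on $U_B$ is $G$.*

*When $m=m_0$, condition* (iii) *says that the pattern has constant rank. For every other pattern without zero rows or columns, there is a problem satisfying* (i) *and* (ii) *for which no transformation preserves $G$.*

**Proof.** Fix $x^*\in G$. Write $g_i=\ell_i+r_i$, where $\ell_i$ is the linearization at $x^*$. Let $\theta$ be a $C^1$ function with $\theta(t)=t$ near 0, $|\theta'|\le1$ and $|\theta|\le\eta$. Put

$$\tilde g_i(x)=\ell_i(x)+r_i\big(x_1^*+\theta(x_1-x_1^*),\dots,x_n^*+\theta(x_n-x_n^*)\big).$$

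Then $\tilde g_i=g_i$ near $x^*$. For small $\eta$, the system of equations formed from the $\tilde g_i$ and the slack variables satisfies Assumption 3.1 on $\widehat X$, with pattern $\widehat P$.

Take $x\in U_B$ near $x^*$, with the slacks that make the residuals of the inequality rows zero. Theorem 3.1 gives a point $x'$, feasible for the $\tilde g_i$, with $\|x'-x\|\le c\|g(x)\|$. If $x$ is close enough to $x^*$, then $x'$ lies where $\tilde g_i=g_i$ for all $i$, and so is feasible for (4.3). Thus, with $f^*$ the optimal value,

$$f^*-f(x)\le c'\|g(x)\|$$

holds on $U_B$ near $x^*$.

At a point of $U_B\setminus G$, either $g\ne0$ or $f>f^*$. So an inequality of the same form holds near that point too. By compactness, it holds on all of $U_B$ with one constant. This replaces (4.1), and the proof of Theorem 4.1 applies. Its monotonicity argument is used on the larger set $\{x\in B\mid g(x)\ge0\}$.

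The last statements follow from Proposition 2.1(i) and from the example of Theorem 4.2 with $X=\mathbb R^n$. The points $x(t)$ of that example lie in $B$ for small $t$. ∎

Thus, under (ii) and (iii), the conclusion of [14, Theorem 3.3] holds without finiteness of $G$, second derivatives or the second order sufficiency condition. When inequality constraints are present, we claim only that (iii) is sufficient.

Two questions remain for further study. One is the least threshold for an individual regular pattern. The other is the complexity of recognizing $\mathbb R^n_+$-regular patterns of term rank $m$.
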